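# Minimax estimation of functional principal components when the sampling times are unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of functional principal component analysis assumes that the time of each measurement is recorded. In single-cell genomics, and whenever high-dimensional vectors are reordered into curves, the times are latent and must be learned from the same data. We determine the minimax rate for eigenfunctions in this situation. Suppose that $n$ curves of exact mean-square regularity $\alpha$ are observed with noise level $\sigma$ at $p$ common points listed in an unknown order. For a $\beta$-Hölder eigenfunction the rate is
$$n^{-1}+p^{-2\alpha}+\Big(\frac{\sigma^4}{np}\Big)^{2\beta/(4\alpha+1)},$$
with no logarithmic factor. The last term is the cost of the missing times. At a fixed positive noise level, it is dominated by the other two for all $n$ and $p$ if and only if $\beta\ge\alpha(4\alpha+1)/(2\alpha+1)$. The rate is attained in polynomial time.

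## 1 Introduction

The accuracy of functional principal component analysis (fPCA) depends on how the curves are sampled. Hall et al. (2006) treated random designs. For a common regular grid, Belhakem et al. (2025) obtained the minimax rate $n^{-1}+p^{-2\alpha}$. Later work covers higher smoothness (Bourarach et al., 2026), the uniform norm (Holzmann and Wilk, 2026) and components of growing index (Zhou et al., 2025; Yan and Yao, 2026). In all these results the sampling times are known.

Two features of Belhakem et al. (2025) lead us to question this assumption. First, their optimal estimator is ordinary PCA of the data matrix, and it uses the times only to place the entries of an eigenvector along the axis. Second, their lower bound shows that $p$ must be large, whereas their single-cell application, with genes as curves, has only eleven collection days. A fine grid becomes available if each cell is taken as a sampling point. The position of a cell along the biological process is then unknown, and is usually replaced by an estimated *pseudotime* (Trapnell et al., 2014). In functional data analysis, the corresponding operation is called *stringing* (Chen et al., 2011).

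We therefore study the model
$$Y_{i,h}=Z_i(t_{\pi(h)})+\varepsilon_{i,h},$$
in which both the permutation $\pi$ and the covariance of $Z$ are unknown. We ask how much accuracy is lost in estimating the eigenfunctions.

Latent orders have their own literature. Minimax rates are known for matrices with monotone or unimodal columns (Flammarion et al., 2019) and for bi-Lipschitz similarities with independent errors (Giraud et al., 2021; Issartel et al., 2024). Huang et al. (2026) denoise latent distances from pairwise observations. Khoo et al. (2024), Lo and Khoo (2024) and Warren et al. (2025) recover a curve, or an order along it, from noisy points. To our knowledge, no minimax rate was known for fPCA with latent times.

Such a rate does not follow from knowing how well individual points can be placed. An eigenfunction might be recoverable by deconvolution even when the points cannot be ordered. Our lower bound shows where this becomes impossible, using processes whose observable part retraces its own path. Conversely, a time error $\Delta$ appears to cause an error of order $\Delta$ in a differentiable eigenfunction. We reduce this error to $\Delta^\beta$ by sorting the entries of the eigenvector on intervals chosen from the data.

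The two bounds match for all $n$ and $p$. Without extra smoothness of the eigenfunction ($\beta=\alpha$), the parametric rate requires $p\gtrsim n^{1+1/(2\alpha)}$, which is $n$ times as many points as with known times. With enough smoothness, as for Brownian motion, the missing times do not change the rate.

Several ingredients are borrowed. Coarse-to-fine ordering with local PCA appears in Pilliat et al. (2023). Separating left from right by disconnecting a neighbourhood graph is the local bisection of Issartel et al. (2024). We discard isolated points as in Ester et al. (1996) and choose the resolution by the method of Lepski (1990). Chernozhukov et al. (2009) use rearrangement to improve estimates of monotone functions; our eigenfunctions need not be monotone.

**Notations.** We write $\|\cdot\|_q$ for the $\mathbb L^q$ norm, $\|\cdot\|=\|\cdot\|_2$, and $\|\cdot\|_Q$ for the $\mathbb L^2$ norm on an interval $Q$. The operator norm is $\|\cdot\|_{\rm op}$, and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. The symbol $|\cdot|$ denotes Euclidean norm, cardinality or Lebesgue measure. Positive constants $c,C$ may change from line to line and never depend on $n$, $p$ or $\sigma$.

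## 2 Functional PCA for curves observed in an unknown order

### 2.1 Setting of the paper

Let $n\ge1$, $p\ge2$ and $t_j=j/(p-1)$. We observe
$$Y_{i,h}=Z_i(t_{\pi(h)})+\varepsilon_{i,h},\qquad i=1,\dots,n,\quad h=0,\dots,p-1.\tag{1}$$
The $Z_i$ are independent copies of a centred continuous process $Z$ on $[0,1]$. The errors are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the $Z_i$. The permutation $\pi$ of $\{0,\dots,p-1\}$ is unknown, and we call $\pi(h)$ the *rank* of column $h$.

Let $K$ be the covariance kernel and $\Gamma$ the covariance operator, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and eigenfunctions $\eta_1,\eta_2,\dots$. Neither the sign of $\eta_d$ nor the direction of time is identifiable, so we use the loss
$$\ell(f,\eta)=\min\big\{\|f-g\|^2:\ g\in\{\pm\eta,\ \pm\eta(1-\cdot)\}\big\}.$$
For real-valued *scores* $r,r'$ on the columns, put
$$\varrho(r,r')=\min_{r''\in\{r',\,p-1-r'\}}\Big(\frac1p\sum_h\Big|\frac{r(h)-r''(h)}p\Big|^8\Big)^{1/8}.$$
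Both $\sqrt\ell$ and $\varrho$ are pseudometrics.

### 2.2 Estimator of the order

The procedure uses a lower bound $\alpha_0>0$ on the regularity and positive constants $\rho_0,\rho_1,\rho_2,\kappa$, specified in Appendix B.2. Ties are broken by index. If a rule is undefined, for instance because no rows are available, the score is left unchanged.

**Local graph.** The inputs are scores $r$, a column $h$, a scale $m$, and two disjoint sets of $N$ rows. Put
$$W=\{k:|r(k)-r(h)|\le10m\},\qquad U=\{k:|r(k)-r(h)|\le8m\}.$$
Let $H$ be the centring matrix on $\mathbb R^W$ and $(e_k)$ the canonical basis. For $a=1,2$, let $\widehat\Sigma_a$ be the average of $HY_{i,W}Y_{i,W}^TH$ over the $a$-th set of rows, and set
$$\widehat\sigma_a^2=\frac{\operatorname{tr}\widehat\Sigma_a}{|W|-1},\qquad \widehat S_a=\widehat\Sigma_a-\widehat\sigma_a^2H.$$
Let $\widehat P$ project onto the $\lceil1/\kappa\rceil$ leading eigenvectors of $\widehat S_1$. Represent each $k\in U$ by the point
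$$x_k=\sqrt m\,\widehat P\widehat S_2e_k/\|\widehat S_1\|_{\rm op}.$$
A column $k\in U$ is a *vertex* if more than $\kappa m$ of these points lie within $\rho_2$ of $x_k$. Two vertices are joined if their points are within $\rho_2$. To *cut* the graph at $v$ is to delete all vertices $k$ with $|x_k-x_v|\le\rho_1$.

**Initial step.** Build the graph with $r\equiv(p-1)/2$ and $m=p$. Choose as root $o$ the vertex whose cut leaves the largest connected component. Give $h$ the score $0$ if $|x_h-x_o|\le\rho_0$. Otherwise its score is the size of the component of $o$ after cutting at $h$.

**Refinement at scale $m$.** All scores are updated simultaneously. Let $z=r(h)$ and suppose $z\ge(p-1)/2$. Build the graph for $h$ and cut it at $h$. Let $\mathcal C_h$ be the component containing the most *anchors*, meaning columns with score in $[z-6m,z-3m]$. The new score of $h$ is
$$\big|\{k:r(k)<z-3m\}\cup\mathcal C_h\big|,\quad\text{clipped to }[z-m,z+m].\tag{2}$$
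If $z<(p-1)/2$, apply this rule to the scores $p-1-r$ and reflect the result.

**Choice of resolution.** Put $m_j=2^{-j}p$. Call $J\ge4$ admissible if $m_J\ge\kappa^{-3}$. For each admissible $J$, compute $r_4$ by the initial step. Then obtain $r_j$ from $r_{j-1}$ by refinement at scale $m_{j-1}$, for $5\le j\le J$. Within this run, step $j$ uses $2N_j$ fresh rows, where
$$N_j=\big\lfloor\tfrac12(1-2^{-\alpha_0})\,2^{-\alpha_0(J-j)}n\big\rfloor.$$
Call the output $r^{[J]}$. Let $\widehat J$ be the largest admissible $J$ such that
$$\varrho(r^{[J]},r^{[J']})\le4\cdot2^{-J'}\quad\text{for all }4\le J'\le J.$$
The permutation $\widehat\pi$ is obtained by ranking the scores $r^{[\widehat J]}$. It is the identity if no $J$ is admissible.

### 2.3 Estimator of the eigenfunctions

Let $v$ be the $d$-th unit eigenvector of $Y^TY$, with $v=0$ if $d>p$. With $I_j=[j/p,(j+1)/p)$, form the histogram
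$$y=\sqrt p\,\sum_hv_h\mathbf 1_{I_{\widehat\pi(h)}}.$$
Let $\beta$ and $L$ be the parameters of the class in Section 3.1. If $\beta\le1$, set $\widetilde y=y$.

If $1<\beta\le2$, apply the following **local rearrangement**. For a dyadic interval $Q$ of length $b$, with left and right halves $Q^-,Q^+$, put
$$\widehat s_Q=\frac4{b^2}\Big(\int_{Q^+}y-\int_{Q^-}y\Big),\qquad Q^*=\{u\in[0,1]:\operatorname{dist}(u,Q)\le b\}.$$
Starting from $[0,1]$, split each interval in two unless $|\widehat s_Q|\ge20Lb^{\beta-1}$ or $b\le1/p$. For each terminal interval $Q$, rearrange $y|_{Q^*}$ in increasing order if $\widehat s_Q\ge0$ and in decreasing order otherwise. Define $\widetilde y$ on $Q$ as the restriction of this rearrangement.

In both cases, $\widehat\eta_d$ is the projection of $\widetilde y$ onto the unit ball of $\mathbb L^2$. The whole procedure uses polynomially many eigendecompositions, graph searches and sorts.

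## 3 Minimax rates of the eigenfunction estimator

### 3.1 Smoothness class for the process

Let $0<\alpha\le1$, $\alpha\le\beta\le2$ and $L\ge1$. The class $\mathcal P^d_{\alpha,\beta}(L)$ consists of the laws of $Z$ satisfying the following conditions.

**(A1)** For all $s,t$, $EZ(t)^2\le L$ and
$$L^{-1}|t-s|^{2\alpha}\le E\{Z(t)-Z(s)\}^2\le L|t-s|^{2\alpha}.$$

**(A2)** Every finite linear combination $X$ of values of $Z$ satisfies $\|X\|_{\psi_2}^2\le L\,EX^2$.

**(A3)** $\min(\mu_{d-1}-\mu_d,\ \mu_d-\mu_{d+1})\ge1/L$, where $\mu_0=\infty$.

**(A4)** If $\beta\le1$, then $|\eta_d(t)-\eta_d(s)|\le L|t-s|^\beta$. If $\beta>1$, then $\|\eta_d'\|_\infty\le L$ and $|\eta_d'(t)-\eta_d'(s)|\le L|t-s|^{\beta-1}$.

The upper increment bound and (A2) are the regularity and sub-Gaussian conditions of Belhakem et al. (2025). The lower increment bound says that the process does not revisit an earlier state. Some such condition is needed: two rank-one processes whose eigenfunctions consist of the same bumps in different orders can generate the same data in (1). We do not assume stationarity, or that correlations decrease with the time lag.

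**Remark 1.** For $\beta=\alpha$, (A4) follows from (A1) and (A3), because $\mu_d\{\eta_d(t)-\eta_d(s)\}^2\le E\{Z(t)-Z(s)\}^2$. More generally, $\eta_d=\mu_d^{-1}\Gamma\eta_d$ inherits any Hölder bound satisfied uniformly by the functions $K(\cdot,t)$. For a simple eigenvalue and suitable $L$, one can therefore take $\beta=2\alpha$ for fractional Brownian motion of index $\alpha$, and $(\alpha,\beta)=(1/2,1)$ for the Ornstein–Uhlenbeck process.

Throughout, put
$$\psi_{n,p}=\frac1n+\frac1{p^{2\alpha}}+\Big(\frac{\sigma^4}{np}\Big)^{2\beta/(4\alpha+1)}.$$

### 3.2 Lower bound

**Theorem 1.** *There is an absolute constant $L_0$ such that, for $L\ge L_0$, $0\le\sigma\le L$, $n\ge1$ and $p\ge2$,*
$$\inf_{\widehat\eta}\ \sup_{P_Z\in\mathcal P^1_{\alpha,\beta}(L)}\ \max_\pi\ E\,\ell(\widehat\eta,\eta_1)\ge c\,\psi_{n,p},$$
*where $c>0$ depends only on $L$. If $\pi$ is known, the lower bound $c(n^{-1}+p^{-2\alpha})$ holds.*

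The proof is in Appendix A. The third term can be understood as follows. An interval of length $\delta$ contains $p\delta$ columns, and the process varies there by $\delta^\alpha$. When $np\,\delta^{4\alpha+1}\ll\sigma^4$, local variations of this size can be hidden in the noise. We build a process in which only these hidden variations reveal whether two positive bumps of $\eta_1$ come before or after two negative ones. The bumps have height of order $\delta^\beta$.

### 3.3 General upper bounds

The first bound concerns the estimated order.

**Theorem 2.** *Assume (A1), (A2), $\alpha\ge\alpha_0$ and $0\le\sigma\le L$. With tuning constants depending only on $(L,\alpha_0)$,*
$$\{E\varrho(\widehat\pi,\pi)^8\}^{1/8}\le C\Delta,\qquad \Delta=n^{-1/(2\alpha)}+p^{-1}+\Big(\frac{\sigma^4}{np}\Big)^{1/(4\alpha+1)},$$
*where $C$ depends only on $(L,\alpha_0)$.*

The proof, in Appendix B, allows some columns to be misplaced at every step and controls the damage they cause later. This avoids a union bound and the resulting logarithm.

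The second bound is deterministic and is proved in Appendix C.1.

**Theorem 3.** *Let $\eta$ satisfy (A4) with $1<\beta\le2$. Let $T:[0,1]\to[0,1]$ preserve Lebesgue measure, and let $y=\eta\circ T+e$ with $e\in\mathbb L^4$. The local rearrangement $\widetilde y$ satisfies*
$$\|\widetilde y-\eta\|^2\le C\big(\|e\|_4^2+\|T-\mathrm{id}\|_8^{2\beta}+p^{-2\beta}\big),$$
*where $C$ depends only on $(L,\beta)$.*

Where $\eta$ has an appreciable slope, sorting undoes a local shuffle. Where the slope is small, the shuffle does little harm.

### 3.4 Upper bound for the eigenfunctions

**Theorem 4.** *Let $d\ge1$, $\alpha\ge\alpha_0$ and $0\le\sigma\le L$. For all $n\ge1$ and $p\ge2$,*
$$\sup_{P_Z\in\mathcal P^d_{\alpha,\beta}(L)}\ \max_\pi\ E\,\ell(\widehat\eta_d,\eta_d)\le C\,\psi_{n,p},$$
*where $C$ depends only on $(L,\alpha_0,\beta,d)$. If $\pi$ is known, the rate $n^{-1}+p^{-2\alpha}$ is attained.*

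The proof is in Appendix C.2. By Theorems 1 and 4, $\psi_{n,p}$ is the minimax rate for the first eigenfunction. The estimator uses neither $\alpha$ nor $\sigma$, and it is the same for all $\beta\le1$.

**Corollary 1.** *Fix $d=1$, $L\ge L_0$ and $0<\sigma\le L$. The minimax risks with unknown and known times have the same order, uniformly in $n$ and $p$, if and only if*
$$\beta\ \ge\ \beta^*:=\frac{\alpha(4\alpha+1)}{2\alpha+1}.$$

*Proof.* The quantity $(np)^{-2\alpha/(2\alpha+1)}$ is a weighted geometric mean of $n^{-1}$ and $p^{-2\alpha}$. It is at most their sum, and has the same order when $p\asymp n^{1/(2\alpha)}$. Compare its exponent with $2\beta/(4\alpha+1)$. ∎

Since $\alpha<\beta^*<2\alpha$, the examples of Remark 1 retain the rate for known times. Since $\beta^*\le5/3$, the range $\beta\le2$ covers the whole transition. For $\beta=\alpha$ and fixed $\sigma>0$, the rates are as follows.

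| Grid size | Known times | Unknown times |
|---|---|---|
| $p\le n^{1/(4\alpha)}$ | $p^{-2\alpha}$ | $p^{-2\alpha}$ |
| $n^{1/(4\alpha)}\le p\le n^{1/(2\alpha)}$ | $p^{-2\alpha}$ | $(np)^{-2\alpha/(4\alpha+1)}$ |
| $n^{1/(2\alpha)}\le p\le n^{1+1/(2\alpha)}$ | $n^{-1}$ | $(np)^{-2\alpha/(4\alpha+1)}$ |
| $p\ge n^{1+1/(2\alpha)}$ | $n^{-1}$ | $n^{-1}$ |

Neither bounded noise alone nor an unknown order alone changes the rate $n^{-1}+p^{-2\alpha}$. The third term requires both.

## 4 Conclusion and perspectives

We have found the exact order of the loss caused by latent sampling times in fPCA, and the smoothness at which this loss disappears. The regularity of the process determines how finely time can be resolved. The regularity of the eigenfunction determines how much that resolution matters.

The tuning constants in our proofs are conservative, and we make no claim about numerical performance. Adaptation to $\beta>1$ remains open. So does the exact rate when the latent times are independent random variables, or when the process branches.

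## Appendix A. Proof of Theorem 1

The theorem follows from Propositions 1 and 2. All processes in this appendix are Gaussian, so (A2) holds with an absolute constant. The variables $\xi$ and $\zeta$, with or without indices, are standard normal. The processes $B,B_1,B_2$ are fractional Brownian motions with increment variance $|t-s|^{2\alpha}$; for $\alpha=1$ they are random linear functions. All these objects are independent.

### A.1 The first two terms

**Proposition 1.** *For $L\ge L_0$, the minimax risk with known $\pi$ is at least $c(n^{-1}+p^{-2\alpha})$.*

*Proof.* Let $f(t)=t-1/2$, so that $\|f\|^2=1/12$. Put
$$V=B-\langle B,1\rangle-12\langle B,f\rangle f,\qquad Z^0=3\xi_1+3\xi_2f+V.$$
The paths of $V$ are orthogonal to $1$ and $f$, and $E\|V\|^2\le1$. The standard deviations of the increments of $B$ and $V$ differ by at most $\sqrt{12}\,|t-s|$. Those of $Z^0$ therefore lie between $|t-s|^\alpha/2$ and $C|t-s|^\alpha$. Thus $Z^0$ is in the class, with first eigenfunction $1$.

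For the first term we rotate two components, as in Belhakem et al. (2025). With $\theta=cn^{-1/2}$, let
$$Z^1=3\xi_1(1+\theta f)+3\xi_2(f-\theta/12)+V.$$
The three summands are orthogonal in $\mathbb L^2$, and the increment variances are at least those of $Z^0$. So $Z^1$ is in the class, with first eigenfunction proportional to $1+\theta f$. Its coefficients on $(1,f)$ have covariance $9I+O(\theta)$. The Kullback divergence from $Z^0$, even for $n$ complete curves, is thus at most $Cn\theta^2$. The loss between the two eigenfunctions is at least $c\theta^2$. Le Cam's two-point bound gives $c/n$.

For the second term, take $\theta=p^{-\alpha}/50$ and $w(t)=\frac{11}3\theta(p-1)\min_j|t-t_j|$. Define
$$Z^2=\frac3{\sqrt{1+\theta^2}}\big\{\xi_1(1+\theta f)+\xi_2(f-\theta+w)\big\}+V.$$
Without $w$, this process has the law of $Z^0$. Since $w$ vanishes on the grid, $Z^0$ and $Z^2$ give the same law to the data. The bound $3|w(t)-w(s)|\le|t-s|^\alpha/4$ gives (A1). Also $\int w=11\theta/12$ and $\langle w,f\rangle=0$, so $1+\theta f$ is orthogonal to $f-\theta+w$. It is an eigenfunction with eigenvalue at least $8$, and the remaining eigenvalues sum to at most $3$. Hence $Z^2$ is in the class, and the risk is at least $c\theta^2$. ∎

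### A.2 The third term

Put
$$\Delta_0=\Big(\frac{\sigma^4}{np}\Big)^{1/(4\alpha+1)},\qquad m=\lfloor10^{-6}L^{-4}(p-1)\Delta_0\rfloor.$$
Note that $\Delta_0\le L^4$. If $m\le1$, then $\Delta_0\le C/p$. If $m>n$, then $\Delta_0^{4\alpha}=\sigma^4/(np\Delta_0)\le L^4/n^2$. Since $\beta\ge\alpha$, Proposition 1 proves Theorem 1 in both cases.

**Proposition 2.** *If $L\ge L_0$ and $2\le m\le n$, the minimax risk with unknown $\pi$ is at least $c\Delta_0^{2\beta}$.*

*Proof.* Let $\delta=m/(p-1)$, $q=\lfloor1/(9\delta)\rfloor$ and $\theta=\delta^{2\alpha}/\sigma^2$. Then
$$\delta\ge c\Delta_0,\quad q\ge\max\{64,1/(18\delta)\},\quad nm\theta^2\le10^{-6},\quad m\theta\le10^{-3}.\tag{3}$$

**Step 1: construction.** Define $g,f_1,f_2$ on $[0,9]$ by linear interpolation of the following values.

| $x$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|---|
| $g$ | 0 | 1 | 0 | 1 | 0 | 1 | 0 | 1 | 0 | 1 |
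| $f_1$ | 0 | 1 | 0 | −1 | 0 | 2 | 0 | −2 | 0 | 0 |
| $f_2$ | 0 | 0 | 1 | 0 | −1 | 0 | 2 | 0 | −2 | 0 |

Let $\bar g=\min(g,1-g)$ on the four intervals where $g$ decreases. Let $\varphi=g^2(1-g)^2$ on $[1,2]\cup[3,4]$ and $\varphi=-g^2(1-g)^2$ on $[5,6]\cup[7,8]$. Both functions vanish elsewhere.

For $0\le a<q$, write the points of *block* $a$ as $t=(9a+x)\delta$ with $x\in[0,9]$. Given $\omega\in\{-1,1\}^q$, set on this block
$$G(t)=\big(9\delta(a+g(x)),\ \delta\bar g(x)\big),\qquad \phi_\omega(t)=1+\omega_a\delta^\beta\varphi(x),$$
$$X(t)=\delta^\alpha\{\zeta_{a,1}f_1(x)+\zeta_{a,2}f_2(x)\}.$$
For $t\ge9q\delta$, set $G(t)=(t,0)$, $\phi_\omega(t)=1$ and $X(t)=0$. With $V=B_1\circ G_1+B_2\circ G_2$, define
$$Z_\omega=3\xi\phi_\omega+\Big(V-\int_0^1V\Big)+X.\tag{4}$$

In each block, call the following sets of values of $x$ *fibres*:
$$F_z^+=\{2-z,4-z\},\quad F_z^-=\{6-z,8-z\}\qquad(0\le z\le1),$$
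$$F_z^0=\{z,2+z,4+z,6+z,8+z\}\qquad(0<z<1).$$
They partition $(0,9)$. On each fibre, $G$ and $\phi_\omega$ are constant, while $f_1$ and $f_2$ sum to zero.

**Step 2: membership in the class.** By the last property, $\phi_\omega$ is orthogonal to $X$. The fibres $F_z^+$ and $F_z^-$ have the same value of $G$ and opposite values of $\varphi$, so $\phi_\omega$ is also orthogonal to $V-\int V$. The last two terms of (4) have total variance at most $6$, and $\|\phi_\omega\|\ge1$. Hence $\eta_\omega=\phi_\omega/\|\phi_\omega\|$ is the first eigenfunction, with a gap of at least $3$.

Since $\varphi$, extended by zero, has a Lipschitz derivative, (A4) holds with an absolute constant. The upper bounds in (A1) follow because $G$ is Lipschitz and $\delta^\alpha\min(1,|t-s|/\delta)\le|t-s|^\alpha$. For the lower bound, the increment variance is at least
$$|G_1(t)-G_1(s)|^{2\alpha}+|G_2(t)-G_2(s)|^{2\alpha}+E\{X(t)-X(s)\}^2.\tag{5}$$
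There are three cases.

- If $|t-s|\ge36\delta$, then $|G_1(t)-G_1(s)|\ge|t-s|/2$, because $|G_1(t)-t|\le9\delta$.
- If $|t-s|\le\delta/2$, then $s$ and $t$ lie in the same linear piece of $G$ or in consecutive pieces. The possible velocities are $(9,0)$, $(-9,\pm1)$ and $(1,0)$, and no two point in opposite directions. Hence $|G(t)-G(s)|\ge c|t-s|$.
- For the remaining distances, the table shows that $t$ is determined by $G_1(t)$ and the coefficients of the $\zeta_{a,i}$ in $X(t)$. In units of $\delta$ there are only finitely many local configurations, once the last straight piece is extended to a half-line. Compactness shows that (5) is at least $c\delta^{2\alpha}$.

These constants can be taken absolute because $\alpha\le1$. Thus each $Z_\omega$ is in the class for $L\ge L_0$.

**Step 3: a prior on the order.** Identify columns with grid points. The grid points in the interior of a block form at most $4m$ fibres. Given $\omega$, let $\pi$ map $F_z^\pm$ onto $F_z^{\pm\omega_a}$ and $F_z^0$ onto itself, using independent uniform bijections. Let it fix all other points. Write $P_\omega$ for the law of the data averaged over $\pi$.

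After this permutation, the contribution of the first two terms of (4) depends on neither $\omega$ nor $\pi$. Let $P_0$ be the law of the data with $X$ omitted. Adding an independent array cannot increase the $\chi^2$ divergence. It therefore suffices to compare $X$ plus noise with pure noise, and this comparison factorizes over blocks.

In one block, given $\pi$, each row has covariance $\sigma^2(I+A_\pi)$, where
$$A_\pi=\theta\sum_{i=1}^2f_i^\pi(f_i^\pi)^T$$
and $f_i^\pi$ lists the permuted values of $f_i$. By (3), $\|A_\pi\|_{\rm op}\le36m\theta\le1/2$. Let $\pi'$ be an independent copy of $\pi$. Gaussian integration, as in Cai et al. (2015), gives for this block
$$1+\chi^2=E\det(I-A_\pi A_{\pi'})^{-n/2}\le E\exp\Big(n\theta^2\sum_{i,j=1}^2\langle f_i^\pi,f_j^{\pi'}\rangle^2\Big).$$
The inequality holds because the eigenvalues of $A_\pi A_{\pi'}$ lie in $[0,1/4]$.

Each scalar product is a sum of at most $4m$ independent terms, one per fibre. The terms are centred and bounded by $20$, so the sum is sub-Gaussian with variance proxy $1600m$. By Hölder's inequality, the last display is at most $(1-12800\,nm\theta^2)^{-1/2}\le e^{1/16}$. Consequently
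$$1+\chi^2(P_\omega,P_0)\le e^{q/16}.\tag{6}$$

**Step 4: conclusion.** The norm $\|\phi_\omega\|\le2$ does not depend on $\omega$. Thus $\|\eta_\omega-\eta_{\omega'}\|^2$ equals $\lambda$ times the Hamming distance between $\omega$ and $\omega'$, for some $\lambda\ge c\delta^{2\beta+1}$.

For a fixed function $f$, the set $\{\omega:\ell(f,\eta_\omega)\le\lambda q/16\}$ is covered by four Hamming balls of radius $q/4$, one for each symmetry in $\ell$. By Hoeffding's inequality, its uniform probability is at most $4e^{-q/8}$. For any estimator, Cauchy–Schwarz and (6) now give
$$2^{-q}\sum_\omega P_\omega\{\ell(\widehat\eta,\eta_\omega)\le\lambda q/16\}\le\big(4e^{-q/8}e^{q/16}\big)^{1/2}\le\tfrac12.$$
The minimax risk is therefore at least $\lambda q/32\ge c\delta^{2\beta}$. ∎

## Appendix B. Proof of Theorem 2

### B.1 Preliminary result

Fix deterministic scores $r$ and a scale $\kappa^{-3}\le m\le p$. Put $D_k=|r(k)-\pi(k)|$. Call column $k$ *good* if $D_k\le m$, and *bad* otherwise.

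For a good column $h$, write $z=r(h)$. Let $\mathcal B_h$ be the set of bad columns $k$ for which the segment between $r(k)$ and $\pi(k)$ meets $[z-10m,z+10m]$. Call $h$ *clean* if
$$\Psi_h:=\frac1m\sum_{k\in\mathcal B_h}(D_k/m)^2\le\kappa/2.$$
Let $\mathcal I$ be the set of ranks within $7m$ of $z$. It has at least $m$ elements, and every good column with rank in $\mathcal I$ lies in $U$. Finally, put
$$R=\Big(\frac m{p-1}\Big)^\alpha,\qquad \nu(m)=\Big(1+\frac{\sigma^2}{R^2}\Big)\Big(1+\frac{\sigma^2}{mR^2}\Big).$$

**Lemma 1.** *There are $A,\kappa_0>0$, depending only on $(L,\alpha_0)$, with the following property. Let $\kappa\le\kappa_0$ and let $h$ be clean. There are an event $\Omega$ and a random set $F$ of good columns of $U$, both depending on $h$ only through $r(h)$, such that*
$$P(\Omega^c)+P(h\notin F)\le C_\kappa e^{-c_\kappa N/\nu(m)}.\tag{7}$$
*On $\Omega$, we have $|\mathcal B_h\cup(U\setminus F)|\le\kappa m$. Moreover, on $\Omega$, for $k,l\in F$ and $u=|\pi(k)-\pi(l)|/m$,*
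$$A^{-1}u^{5/2}-A\sqrt\kappa\le|x_k-x_l|\le Au^{\alpha_0}+A\sqrt\kappa.\tag{8}$$

*Proof.* Constants without a subscript do not depend on $\kappa$ in this proof.

**Step 1: population geometry.** Put $X_k=Z(t_{\pi(k)})$ and $\|X\|_*=(EX^2)^{1/2}$. Let $\bar X$ be the average of the $X_k$ over $W$, and let $S$ be the covariance matrix of $(X_k-\bar X)_{k\in W}$.

Cleanliness gives $|\mathcal B_h|\le\kappa m/2$, hence $m/2\le|W|\le24m$. For $k\in W$ we have $|\pi(k)-\pi(h)|\le11m+D_k$. By (A1) and cleanliness,
$$\sum_{k\in W}\|X_k-X_h\|_*^2\le CmR^2.$$
It follows that $\|\bar X-X_h\|_*\le CR$, and
$$\operatorname{tr}S\le CmR^2,\qquad S_{kk}\le CR^2\quad\text{for good }k\in W.\tag{9}$$

Set $\Lambda=\sqrt m\,R^2$. Take good $k,l\in U$ with $\pi(l)-\pi(k)=um>0$, so that $u\le18$. Then
$$|S(e_k-e_l)|^2=\sum_{j\in W}\big[E(X_k-X_l)(X_j-\bar X)\big]^2\le\|X_k-X_l\|_*^2\operatorname{tr}S.\tag{10}$$

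For a lower bound, let $\vartheta=(4L)^{-1/\alpha_0}$. For each integer $0\le i\le\vartheta um$, let $k_i,l_i$ be the columns of ranks $\pi(k)+i$ and $\pi(l)-i$. These columns are all distinct. By (A1), both $\|X_{k_i}-X_k\|_*$ and $\|X_{l_i}-X_l\|_*$ are at most $\|X_k-X_l\|_*/4$. Therefore
$$E(X_k-X_l)(X_{k_i}-X_{l_i})\ge\tfrac12\|X_k-X_l\|_*^2.$$
Each of these columns has rank within $9m$ of $z$, so it lies in $W\cup\mathcal B_h$. At least $(\vartheta u-\kappa)m$ pairs thus lie in $W$. Each such pair contributes at least $\|X_k-X_l\|_*^4/8$ to the sum in (10). Since $\alpha_0\le\alpha\le1$ and $u\le18$, we obtain
$$cu^{5/2}-C\sqrt\kappa\le|S(e_k-e_l)|/\Lambda\le Cu^{\alpha_0}.\tag{11}$$
There is a good pair in $U$ with $u\ge1/2$. Applying $|S(e_k-e_l)|^2\le\|S\|_{\rm op}\|X_k-X_l\|_*^2$ to this pair gives, for small $\kappa_0$,
$$cmR^2\le\|S\|_{\rm op}\le CmR^2.\tag{12}$$

**Step 2: concentration.** The vector $HY_{i,W}$ has covariance $\Sigma=S+\sigma^2H$. By (A2), its linear forms have sub-Gaussian norm at most $C$ times their standard deviation. For such vectors, Koltchinskii and Lounici (2017, Theorem 9) imply that for $x\ge1$, with probability at least $1-e^{-x}$,
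$$\|\widehat\Sigma_1-\Sigma\|_{\rm op}\le C\Big(\sqrt{x\|\Sigma\|_{\rm op}\operatorname{tr}\Sigma/N}+x\operatorname{tr}\Sigma/N\Big).$$
Write $\nu=\nu(m)$. By (9), the right side is at most $CmR^2(\sqrt{x\nu/N}+x\nu/N)$.

The variable $\widehat\sigma_a^2$ has mean $\sigma^2+O(R^2)$. It averages independent variables of sub-exponential norm at most $C(R^2+\sigma^2)\le C\Lambda\sqrt\nu$. For a unit vector $v$ and a good $k\in W$, the summands of $v^T\widehat\Sigma_2e_k$ have sub-exponential norm at most $C(\|\Sigma\|_{\rm op}\Sigma_{kk})^{1/2}\le C\Lambda\sqrt\nu$.

Since $m\ge\kappa^{-3}$, we have $R^2\le\kappa^{3/2}\Lambda$. The covariance bound and Bernstein's inequality show that each of
$$\|\widehat S_1-S\|_{\rm op}\le\kappa mR^2,\qquad|\widehat\sigma_2^2-\sigma^2|\le\kappa\Lambda,\qquad|\widehat P(\widehat\Sigma_2-\Sigma)e_k|\le\kappa\Lambda\tag{13}$$
fails with probability at most $C_\kappa e^{-c_\kappa N/\nu}$. For the third, condition on the first set of rows and use an orthonormal basis of the range of $\widehat P$.

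Let $F$ be the set of good $k\in U$ satisfying the third inequality. Let $\Omega$ be the event that the first two hold and that at most $\kappa m/2$ good columns of $U$ lie outside $F$. Markov's inequality gives (7). The cardinality bound is immediate.

**Step 3: the projected points.** On $\Omega$, Weyl's inequality and (9) give
$$\|(I-\widehat P)S(I-\widehat P)\|_{\rm op}\le\kappa\operatorname{tr}S+2\kappa mR^2\le C\kappa mR^2.$$
For $k\in F$, this implies
$$|(I-\widehat P)Se_k|\le\|(I-\widehat P)S^{1/2}\|_{\rm op}\,S_{kk}^{1/2}\le C\sqrt\kappa\,\Lambda.$$
With (13), we obtain $|\widehat P\widehat S_2e_k-Se_k|\le C\sqrt\kappa\,\Lambda$. By (12) and (13), $\|\widehat S_1\|_{\rm op}/\sqrt m$ lies between $c\Lambda$ and $C\Lambda$. Now (8) follows from (11). ∎

### B.2 One step of the procedure

We first fix the tuning constants. Let $a_0=1/32$. Successively for $i=0,1,2$, choose positive $\rho_i$ and $a_{i+1}$ such that
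$$5\rho_i\le a_i^{5/2}/A,\qquad a_{i+1}\le a_i/4,\qquad A(4a_{i+1})^{\alpha_0}\le\rho_i/4,$$
and $\rho_i\le\rho_{i-1}/4$ when $i\ge1$. Then choose $\kappa\le\min(\kappa_0,a_3/4)$ with $A\sqrt\kappa\le\rho_2/4$. On $\Omega$, (8) gives, for $k,l\in F$,
$$|x_k-x_l|\le4\rho_i\ \Rightarrow\ u<a_i,\qquad u\le4a_{i+1}\ \Rightarrow\ |x_k-x_l|\le\rho_i/2.\tag{14}$$

**Lemma 2.** *Suppose that $h$ is clean and that $\Omega$ holds.*

*(i) In a refinement with $m\le p/16$, if $h\in F$, its new score is within $m/2$ of $\pi(h)$.*

*(ii) In the initial step, after possibly reversing $\pi$, every column of $F$ receives a score within $p/16$ of its rank.*

*Proof.* Since $|U\setminus F|\le\kappa m$, each vertex $v$ has a *witness* in $F$ whose point is within $\rho_2$ of $x_v$. Take $v$ itself when $v\in F$. Let $\tau(v)$ be the rank of the witness.

All but $\kappa m$ ranks of $\mathcal I$ belong to $\pi(F)$. By (14) with $i=2$, every column of $F$ with rank in $\mathcal I$ is therefore a vertex, and consecutive such columns are adjacent. For vertices $v,v'$, (14) also gives three facts:

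- If $v$ and $v'$ are adjacent, then $|\tau(v)-\tau(v')|<a_2m$.
- If $|\tau(v)-\tau(v')|\le a_2m$, the cut at $v$ deletes $v'$.
- If $|\tau(v)-\tau(v')|\ge a_1m$, the cut at $v$ retains $v'$.

After the cut at $v$, the sign of $\tau-\tau(v)$ is thus constant and nonzero on each component. The columns of $F$ whose ranks lie in $\mathcal I$ and are at most $\tau(v)-a_1m$ belong to a single component, which we call the *left component*. The symmetric statement holds on the right.

(i) By symmetry, assume $z\ge(p-1)/2$. Every anchor in $F$ has rank in $[z-7m,z-2m]$ and so belongs to the left component of the cut at $h$. Columns of $F$ with rank in $[z-5m,z-4m]\subset[0,p-1]$ are anchors, and there are at least $m-1-\kappa m>\kappa m$ of them. Any other component contains at most $\kappa m$ anchors. Hence $\mathcal C_h$ is the left component.

Compare the set in (2) with $\{k:\pi(k)<\pi(h)\}$, which has $\pi(h)$ elements. A bad column belonging to exactly one of these sets lies in $\mathcal B_h$. A good column belonging to exactly one either lies in $U\setminus F$ or has rank in $(\pi(h)-a_1m,\pi(h))$. The two cardinalities therefore differ by at most $(a_1+\kappa)m\le m/2$. Clipping does not increase the error, because $|\pi(h)-z|\le m$.

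(ii) Here $m=p$ and $\mathcal I$ contains all ranks. Put $b(v)=\max\{\tau(v),p-1-\tau(v)\}$. The largest component left by the cut at $v$ has size between $b(v)-(a_1+\kappa)p$ and $b(v)+\kappa p$. Some column of $F$ has rank at most $\kappa p$. The root therefore satisfies $b(o)\ge p-1-(a_1+3\kappa)p$. After reversing $\pi$ if necessary, $\tau(o)\le2a_1p$.

Let $k\in F$. If $|x_k-x_o|\le\rho_0$, then (14) gives $\pi(k)\le(a_0+2a_1)p\le p/16$, and the score of $k$ is $0$. Otherwise (14) gives $\pi(k)>\tau(o)+4a_1p$. The root and its witness then survive the cut at $k$ and lie in the left component. The size of that component is within $(a_1+\kappa)p$ of $\pi(k)$. ∎

### B.3 End of the proof of Theorem 2

Fix an admissible $J$. Orient $\pi$ as in Lemma 2(ii), or arbitrarily if the event $\Omega$ of the initial step fails. This choice depends only on the rows of that step, and (A1) and (A2) are invariant under time reversal. Define
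$$\Phi_j=\frac1p\sum_k\Big(\frac{|r_j(k)-\pi(k)|}{m_j}\Big)^8\,\mathbf 1\{|r_j(k)-\pi(k)|>m_j\}.$$
Every column is clean in the initial step, and every error after it is at most $p$. Lemmas 1 and 2 give $E\Phi_4\le Ce^{-cN_4/\nu(p)}$.

Now condition on the rows used up to step $j$, and take $m=m_j$. A bad column $k$ belongs to $\mathcal B_h$ for at most $D_k+22m+1\le24D_k$ good columns $h$. Hence
$$\sum_{h\text{ good}}\Psi_h\le24\sum_{k\text{ bad}}(D_k/m)^3\le24p\,\Phi_j.$$
At most $48p\Phi_j/\kappa$ good columns are therefore not clean.

Each score moves by at most $m$. The contribution of a bad column is thus multiplied by at most $4^8$, and a good column contributes at most $4^8/p$ to $\Phi_{j+1}$. A clean column contributes nothing, except with the probability in (7). We conclude that
$$E\Phi_{j+1}\le C_0E\Phi_j+Ce^{-cN_{j+1}/\nu(m_j)},\qquad C_0=4^8(1+48/\kappa).\tag{15}$$

Put $\nu_j=2^{2\alpha j}+\sigma^42^{(4\alpha+1)j}/p$. The value of $\nu(m)$ in step $j$ is at most $C\nu_j\le C2^{-2\alpha_0(J-j)}\nu_J$. If $\nu_J\le n$, iterating (15) with our choice of $N_j$ gives
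$$E\Phi_J\le C\sum_{i\ge0}C_0^{\,i}\exp\big(-c\,2^{\alpha_0i}n/\nu_J\big)\le Ce^{-cn/\nu_J}.$$
Since $\varrho(r^{[J]},\pi)^8\le2^{-8J}(1+\Phi_J)$, it follows that
$$P\{\varrho(r^{[J]},\pi)>2\cdot2^{-J}\}\le Ce^{-cn/\nu_J}.\tag{16}$$

Let $J^*$ be the largest admissible $J$ with $\nu_J\le n$. If there is none, then $\Delta\ge c$ and the theorem is trivial. Otherwise $2^{-J^*}\le C\Delta$.

Let $J^\circ$ be the largest $J\in\{3,\dots,J^*\}$ such that $\varrho(r^{[J']},\pi)\le2\cdot2^{-J'}$ for all $4\le J'\le J$. If $J^\circ\ge4$, the triangle inequality gives $\widehat J\ge J^\circ$ and $\varrho(r^{[\widehat J]},\pi)\le6\cdot2^{-J^\circ}$. If $J^\circ=3$, we use the bound $\varrho(r^{[\widehat J]},\pi)\le2$, which holds because all scores lie in $[-p/8,9p/8]$. By (16),
$$E\varrho(r^{[\widehat J]},\pi)^8\le C2^{-8J^*}\Big(1+\sum_{i\ge0}2^{8i}e^{-c2^{2\alpha_0i}}\Big)\le C\Delta^8.$$
Ranking a score vector gives a permutation closest to it in $\ell_8$. Therefore $\varrho(\widehat\pi,\pi)\le2\varrho(r^{[\widehat J]},\pi)$, which completes the proof. ∎

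## Appendix C. Proof of Theorems 3 and 4

### C.1 Proof of Theorem 3

We use two classical facts. Monotone rearrangement on an interval is a contraction in every $\mathbb L^q$, $1\le q\le\infty$ (see Lorentz, 1953). The uncentred Hardy–Littlewood maximal operator $\mathcal M$ is bounded on $\mathbb L^2[0,1]$.

Put $D=T-\mathrm{id}$. For dyadic $b$, let $T_b(u)$ be $T(u)$ clipped to $[u-b/2,u+b/2]$, and let $G_b$ be the increasing rearrangement of $T_b$ on $[0,1]$. The increasing rearrangement of $T$ is the identity, so
$$\|G_b-\mathrm{id}\|^2\le\|T_b-T\|^2\le\int D^2\,\mathbf 1\{|D|>b/2\}.\tag{17}$$

Fix a terminal interval $Q$ of length $b$ and a point $t\in Q$. Write
$$\mathcal E=\{\mathcal M(e^2)(t)\}^{1/2},\qquad \mathcal D=\{\mathcal M(D^4)(t)\}^{1/4},\qquad s=|\eta'(t)|.$$
We shall prove
$$\|\widetilde y-\eta\|_Q^2\le Cb\big(\mathcal E^2+\mathcal D^{2\beta}+p^{-2\beta}\big)+Cb^{2\beta-2}\|G_b-\mathrm{id}\|_Q^2.\tag{18}$$

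**Step 1: the slope.** Taylor's formula gives
$$|y(u)-\eta(t)-\eta'(t)(u-t)|\le|e(u)|+s|D(u)|+2L|u-t|^\beta+2L|D(u)|^\beta.\tag{19}$$
For a dyadic interval $Q'\supset Q$ of length $l\ge8\mathcal D$, integrating (19) yields
$$|\widehat s_{Q'}-\eta'(t)|\le s/2+4\mathcal E/l+9Ll^{\beta-1}.\tag{20}$$
Let $l$ be the smallest integer power of two that is at least $\max(2b,8\mathcal D)$. If $l\le1$, the ancestor of $Q$ of length $l$ was split, so (20) gives
$$sl\le8\mathcal E+58Ll^\beta.\tag{21}$$
If $l>1$, (21) holds because $s\le L$.

**Step 2: short or noisy intervals.** Rearrangement preserves the distribution of $y$ on $Q^*$. By (19), (21) and $2\beta\le4$,
$$\|\widetilde y-\eta\|_Q\le\|y-\eta(t)\|_{Q^*}+\|\eta-\eta(t)\|_Q\le C\sqrt b\,(\mathcal E+l^\beta).$$
This proves (18) if $b\le1/p$, or $b<8\mathcal D$, or $Lb^\beta<\mathcal E$.

**Step 3: the remaining intervals.** Now $b>1/p$, $\mathcal D\le b/8$ and $\mathcal E\le Lb^\beta$. The interval $Q$ was stopped by the slope test. By symmetry, suppose that $\widehat s_Q\ge20Lb^{\beta-1}$. Applying (20) to $Q$, and (21) with $l=2b$, gives
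$$4Lb^{\beta-1}\le\eta'(t)\le Cb^{\beta-1}.$$
Hence $0<\eta'\le Cb^{\beta-1}$ within distance $3b$ of $t$. This region contains $T_b(Q^*)$.

The maps $T$ and $T_b$ differ only where $|D|>b/2$. By (A4), $|\eta\circ T-\eta\circ T_b|\le C|D|^\beta$ on $Q^*$. Let $G_Q$ be the increasing rearrangement of $T_b|_{Q^*}$. Since $\eta$ is increasing on the region above, the increasing rearrangement of $\eta\circ T_b$ on $Q^*$ is $\eta\circ G_Q$. The contraction property gives
$$\|\widetilde y-\eta\circ G_Q\|_Q\le C\sqrt b\,(\mathcal E+\mathcal D^\beta).\tag{22}$$

We claim that $G_Q=G_b$ almost everywhere on $Q$. Both functions are within $b/2$ of the identity. If $v$ is within $b/2$ of $Q$, then $T_b<v$ to the left of $Q^*$ and $T_b>v$ to its right. Hence
$$|\{u\in[0,1]:T_b(u)\le v\}|=\inf Q^*+|\{u\in Q^*:T_b(u)\le v\}|.$$
Inverting the two sides proves the claim. Thus $\|\eta\circ G_Q-\eta\|_Q\le Cb^{\beta-1}\|G_b-\mathrm{id}\|_Q$, which with (22) proves (18).

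**Step 4: summation.** Average (18) over $t\in Q$ and sum over the terminal intervals. The maximal inequality gives
$$\int\mathcal M(e^2)\le C\|e\|_4^2,\qquad\int\{\mathcal M(D^4)\}^{\beta/2}\le C\|D\|_8^{2\beta}.$$
Since $\beta>1$, (17) bounds the remaining sum by
$$C\int D^2\sum_{b\text{ dyadic},\ b<2|D|}b^{2\beta-2}\le C\int|D|^{2\beta}\le C\|D\|_8^{2\beta}.\qquad∎$$

### C.2 Proof of Theorem 4

We may assume $p\ge d$. Write $\eta=\eta_d$ and $\mu=\mu_d$. By (A1) and (A3), $\mu\ge1/L$ and $\|\eta\|_\infty\le L$.

Consider the correctly ordered histograms $\sum_hY_{i,h}\mathbf 1_{I_{\pi(h)}}$. Let $\bar K$ and $\bar\Gamma$ be their empirical second-moment kernel and operator. The $d$-th eigenfunction of $\bar\Gamma$ is $\bar\eta=\sqrt p\sum_hv_h\mathbf 1_{I_{\pi(h)}}$; call its eigenvalue $\bar\mu$. This is the estimator of Belhakem et al. (2025). We need to bound its error in $\mathbb L^4$.

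Define
$$\Xi=\bar K-K-\sigma^2\sum_j\mathbf 1_{I_j\times I_j},\qquad \chi=\|\Xi\|_{\mathbb L^4([0,1]^2)}+\sigma^2/p.$$
By (A1), $|E\,\Xi(s,t)|\le2Lp^{-\alpha}$. By (A2), $\bar K(s,t)$ averages $n$ independent variables with bounded fourth moments. Hence
$$E\chi^2\le C(n^{-1}+p^{-2\alpha}).\tag{23}$$

We have $\|\bar\Gamma-\Gamma\|_{\rm op}\le\chi$. By Bosq (2000, Lemmas 4.2 and 4.3), an eigenvalue moves by at most this norm. A suitably signed eigenfunction moves by at most $2\sqrt2$ times this norm divided by the spectral gap. Thus
$$|\bar\mu-\mu|\le\chi,\qquad\|\bar\eta-\eta\|\le2\sqrt2\,L\chi.$$
With (23), this proves the assertion for known $\pi$.

Let $\Xi$ also denote the associated integral operator. The two eigenvalue equations give
$$(\bar\mu-\sigma^2/p)(\bar\eta-\eta)=\Gamma(\bar\eta-\eta)+\Xi\bar\eta+(\mu-\bar\mu+\sigma^2/p)\eta.$$
Each term on the right has $\mathbb L^4$ norm at most $C\chi$. On the event $\chi\le1/(4L)$, the factor on the left is at least $1/(2L)$, so $\|\bar\eta-\eta\|_4\le C\chi$. The complementary event has probability at most $CE\chi^2$, and the loss never exceeds $4$.

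Reversing both $Z$ and $\pi$ leaves the data and $\chi$ unchanged. Choose the orientation that attains $\varrho(\widehat\pi,\pi)$. Let $T$ translate each $I_{\widehat\pi(h)}$ onto $I_{\pi(h)}$. Then $T$ preserves Lebesgue measure, and
$$y=\eta\circ T+e,\qquad\|e\|_4=\|\bar\eta-\eta\|_4,\qquad\|T-\mathrm{id}\|_8=\varrho(\widehat\pi,\pi).$$
Use (A4) directly if $\beta\le1$, and Theorem 3 if $\beta>1$. Projection onto the unit ball does not increase the error, so
$$E\,\ell(\widehat\eta_d,\eta_d)\le C\big\{E\chi^2+E\varrho(\widehat\pi,\pi)^{2\beta}+p^{-2\beta}\big\}.$$
By (23) and Theorem 2, this is at most $C(n^{-1}+p^{-2\alpha}+\Delta^{2\beta})$. Since $\beta\ge\alpha$, it is at most $C\psi_{n,p}$. ∎
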